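# The Price of Non-Convexity When Accuracy Is Expensive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the gradient of a loss can be computed to accuracy $\delta$ at price $(c/\delta)^\gamma$, with $\gamma>2$. Paing and Jacot showed that a smooth convex loss can then be minimized for the price of one gradient, and asked what remains of this without convexity. We answer the question for the gradient flow itself, at every temperature. Let the loss have curvature at least $-\rho$, and run the flow for a time $T$ with noise amplitude $\sigma\ge0$. We ask for an output distributed exactly as the endpoint of this flow perturbed by a force of root mean square at most $\delta$. Up to a factor depending only on $\gamma$, the minimax expected cost is
$$
\min\Big\{1+\rho T,\ \frac{\delta\sqrt T}{\sigma}\sqrt{1+\rho T}\Big\}\cdot\Big(\frac c\delta\Big)^{\gamma}.
$$
The formula contains no dimension, smoothness constant or logarithm, and the loss need not be differentiable. Without noise, one pays one accurate gradient per unit of accumulated negative curvature $\rho T$. With enough noise one pays only for its square root, and the same rate is optimal for sampling the endpoint in total variation. As corollaries we obtain bounds for non-smooth convex losses, for Polyak–Łojasiewicz losses and for Gibbs measures with a spectral gap.

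## 1 Introduction

When a gradient comes from a numerical solver or a trained network, its accuracy has to be paid for. Paing and Jacot (2026) study a price $(c/\delta)^\gamma$ in the Harder-Than-Monte-Carlo (HTMC) regime $\gamma>2$. They prove that smooth convex minimization costs a constant number of gradients at the required accuracy, and they end by asking whether this advantage survives for non-convex losses, such as those of neural networks.

For general flows, the multilevel Euler–Maruyama method of Jacot (2026) follows an $L$-Lipschitz drift at a cost that grows like $e^{\gamma LT}$. An exponential is unavoidable if one must stay near a given trajectory, because a saddle amplifies every gradient error. But a method that buys the $\delta$-accurate gradient at every instant suffers the same amplification. The natural question is therefore what it costs to match *the guarantee of that method*.

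We determine this cost in all parameters at once. Positive curvature is free, however large it is. Negative curvature has a price, which is linear at zero temperature and a square root at high temperature. The algorithm combines the multilevel estimator with a coupling by change of measure and a rejection step that is rarely run at a fine level. The lower bound uses a loss whose flow crosses $\rho T$ saddles in succession. Appendix A discusses earlier work.

## 2 Setup

The loss $\mathscr L:\mathbb R^d\to\mathbb R$ is $\rho$-weakly convex, meaning that $\mathscr L+\frac\rho2\|\cdot\|^2$ is convex, with $\rho\ge0$. Its subgradients therefore satisfy
$$
\langle g-g',x-x'\rangle\ge-\rho\|x-x'\|^2,\qquad g\in\partial\mathscr L(x),\ g'\in\partial\mathscr L(x').\tag{1}
$$
We fix a measurable selection $f(x)\in\partial\mathscr L(x)$, which is the gradient when there is one. Outside Appendix C, the letter $C$ denotes a constant that depends only on $\gamma$ and may change from line to line.

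### 2.1 The gradient hierarchy

**Assumption 1 (Dyadic hierarchy).** There are measurable maps $A_k$, $k\ge k_0$, with $\|A_k-f\|_\infty\le2^{-k}$. The coarsest map $A_{k_0}$ is Lipschitz and known in advance. For $k>k_0$, evaluating $A_k$ at one point costs $c^\gamma2^{\gamma k}$.

As in Paing and Jacot (2026), only queries are charged. They take the coarsest level to be $0$, and a loss with weight decay suggests $A_{k_0}(x)=\lambda x$. None of our bounds depends on $k_0$ or on the Lipschitz constant of $A_{k_0}$. The other levels need not be continuous. We set $A_k=A_{k_0}$ for $k<k_0$.

### 2.2 Following the flow up to a small force

For a force $b$ and a Brownian motion $W$, consider
$$
dX_t=-g_t\,dt+b_t\,dt+\sigma\,dW_t,\qquad g_t\in\partial\mathscr L(X_t),\qquad X_0=x_0 .\tag{2}
$$
Under Assumption 1, $\partial\mathscr L$ has linear growth. So (2) has a solution for every continuous forcing path, by the standard theory of differential inclusions (Deimling, 1992). By (1) the solution is unique, and it is a measurable, non-anticipating function of that path. For $b=0$ this is the gradient flow when $\sigma=0$ and Langevin dynamics when $\sigma>0$. We write $P_T$ for the law of $X_T$ when $b=0$.

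**Definition 2 (Faithful output).** A random point is *$\delta$-faithful* if it has the law of $X_T$ in (2), on some filtered probability space, for some progressively measurable force with
$$
\mathbb E\int_0^T\|b_t\|^2dt\le\delta^2T .
$$

This is a backward error. Any guarantee on the endpoint of the flow that tolerates a gradient error of root mean square $\delta$ holds for a $\delta$-faithful output. At positive temperature the notion is a familiar one. Put
$$
N=1+\rho T,\qquad \varepsilon=\frac{\delta\sqrt T}\sigma\in(0,\infty].
$$

**Lemma 3.** If $\sigma>0$, a law $\nu$ is $\delta$-faithful if and only if $\mathrm{KL}(\nu\|P_T)\le\varepsilon^2/2$.

Table 1 summarizes our results.

| Noise | Guarantee | Convex | Non-convex |
|---|---|---|---|
| $\sigma=0$ | $\delta$-faithful | $1$ | $1+\rho T$ |
| $\sigma>0$ | $\mathrm{KL}\le\varepsilon^2/2$ | $\min\{1,\varepsilon\}$ | $\min\{1+\rho T,\ \varepsilon\sqrt{1+\rho T}\}$ |
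| $\sigma>0$ | $\mathrm{TV}\le\varepsilon$, $\varepsilon$ small | $\varepsilon$ | $\varepsilon\sqrt{1+\rho T}$ |

*Table 1: Minimax expected cost for $\gamma>2$, in units of one evaluation $(c/\delta)^\gamma$ and up to a factor depending only on $\gamma$. Each entry is both an upper and a lower bound.*

## 3 Multilevel gradient flow

### 3.1 The cost of following the flow

**Theorem 4 (Cost of the flow).** Let Assumption 1 hold with $\gamma>2$. For all $\rho,\sigma\ge0$ and $T,\delta>0$, there is an algorithm whose output is $\delta$-faithful and for which
$$
\mathbb E[\mathrm{Cost}]\le C\min\{N,\ \varepsilon\sqrt N\}\,\Big(\frac c\delta\Big)^\gamma .
$$

If $\sigma>0$, Pinsker's inequality places the output within $\varepsilon/2$ of $P_T$ in total variation. The factor in front of $(c/\delta)^\gamma$ can be smaller than one, in which case most runs never call the finest level.

*Sketch of proof.* Cut $[0,T]$ into about $N$ windows, on each of which the flow expands distances by at most a constant factor. Within a window, we replace the gradient by rare multilevel kicks. A weak spring forces the true flow to end exactly where the kicked process ends, and the force of that spring is the backward error. This costs one evaluation per window.

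When noise is present, the spring also gives a computable likelihood ratio between consecutive levels. The ratio is close to one, so the correction it carries has to be applied only in a fraction $\varepsilon/\sqrt N$ of the windows. Details are in Appendix B.

### 3.2 The algorithm

**Units.** Replacing $X_t$ by $X_{\tau t}/D$ multiplies $\rho$ by $\tau$, and $\sigma$ by $\sqrt\tau/D$. It multiplies $\delta$, $c$ and all accuracies by $\tau/D$. The quantities $N$, $\varepsilon$ and $c/\delta$ do not change. We take $n=\lfloor\rho T\rfloor+1$ and $\tau=T/n$, and choose $D$ so that $\sigma\in\{0,1\}$.

There are now $n$ windows of length one, and $\rho\le1$. Level $k$ has accuracy $\eta_k$ and price $(c/\eta_k)^\gamma$, with $\eta_{k+1}=\eta_k/2$. We describe one window, started from an arbitrary point $x$, and put $a=1+\gamma/2$.

**Kicks.** The *level-$k$ process* starts at $x$ and solves
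$$
dY_t=-A_{k_0}(Y_t)\,dt+\sigma\,dW_t-\sum_{k_0<j\le k}\frac{(A_j-A_{j-1})(Y_{t-})}{\lambda_j(t)}\,d\Pi^j_t,
\qquad \lambda_j(t)=\frac{2^{a(k-j)}}{\sqrt{1-t}} .\tag{3}
$$
The $\Pi^j$ are independent Poisson clocks with intensities $\lambda_j$, independent of $W$. They ring finitely often. Let $Q_k$ be the law of $Y_1$. The level-$\infty$ process is the true flow, and $Q_\infty=P:=P_1$.

**The spring.** For $k<\ell\le\infty$, the *pair* $(k,\ell)$ consists of two processes started at $x$ and driven by the same $W$. The first, $Y$, is the level-$k$ process. The second, $Y'$, is the level-$\ell$ process, with its own independent clocks and with the additional drift
$$
\theta_t=\frac{Y_t-Y'_t}{1-t}.
$$
Define
$$
V=\int_0^1\|\theta_t\|^2dt,\qquad Z=\exp\Big(-\int_0^1\langle\theta_t,dW_t\rangle-\frac V2\Big).
$$

**Proposition 5 (Kicks and spring).** The level-$k$ process has expected cost at most $C(c/\eta_k)^\gamma$. For every pair $(k,\ell)$:

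(a) $Y_1=Y'_1$ and $\mathbb E V^2\le C\eta_k^4$.

(b) If $\sigma=1$, then $\mathbb E[Z\phi(Y_1)]=\int\phi\,dQ_\ell$ for every bounded measurable $\phi$. Moreover, with $\psi(s)=\min\{s^4,|s|\}$,
$$
\mathbb E\big[(1+Z)\,\psi(\log Z)\big]\le C\eta_k^4 .\tag{4}
$$

For finite $\ell$, the algorithm can compute $Z$ from its queries. If $A_{k_0}=0$, then $\theta$ is constant between rings, so the whole pair is simulated exactly from finitely many Gaussian increments.

**Lazy correction.** Let $\sigma=1$ and fix a level $K$ with $\eta:=\eta_K<1/4$. Let $J<K$ be the largest integer with $\eta\,2^{a(K-J)}\ge1/4$, and set
$$
p_k=\eta\,2^{a(K-k)}\quad(J<k\le K),\qquad p_J=1-\sum_{k=J+1}^Kp_k,\qquad s_k=\sum_{j=J}^kp_j .
$$
Since $2^a>4$, we have $p_J\ge2/3$. Repeat the following trial until it accepts.

1. Draw $k\in\{J,\dots,K\}$ with probability $p_k$.
2. If $k=J$, run the level-$J$ process and put $w=1$. Otherwise run the pair $(k-1,k)$ and put $w=1+s_k(Z-1)/p_k$.
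3. Let $\bar w$ be $w$ clipped to $[0,2]$. Accept $Y_1$ with probability $\bar w/2$.

**Proposition 6 (Lazy correction).** There is $\eta_*>0$, depending only on $\gamma$, such that for $\eta\le\eta_*$ the law $\hat Q$ of the accepted point satisfies
$$
\mathrm{KL}(\hat Q\|P)\le C\eta^2,\qquad \mathbb E[\mathrm{Cost}]\le C\,\eta\,(c/\eta)^\gamma .
$$

*Sketch of proof.* Without clipping, the weights telescope to $Q_K$. By (4), clipping at level $k$ creates an error of order $\eta_k^2/p_k$, while that level costs $p_k(c/\eta_k)^\gamma$. Both series are geometric with ratio $2^{1-\gamma/2}$, so both are controlled by their finest term when $\gamma>2$.

### 3.3 The cost is optimal

**Theorem 7 (Optimality).** There are absolute constants $\kappa,c_*,\varepsilon_0>0$ with the following property. For all $\rho,\sigma\ge0$ and $\gamma,c,T,\delta>0$, there is a finite family of instances of Assumption 1, with smooth $\rho$-weakly convex losses on $\mathbb R^{\lfloor\rho T\rfloor+1}$, such that the following holds. A randomized algorithm whose output is $\delta$-faithful on all of them makes, on one of them, at least
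$$
c_*\min\{N,\ \varepsilon\sqrt N\}
$$
expected queries at levels with $2^{-k}<2\kappa\delta$. Its expected cost is therefore at least $c_*(2\kappa)^{-\gamma}\min\{N,\varepsilon\sqrt N\}(c/\delta)^\gamma$.

If $\sigma>0$ and $\varepsilon\le\varepsilon_0$, the same holds for algorithms that only achieve total variation distance $\varepsilon$ from $P_T$.

Theorems 4 and 7 give the formula of the abstract. In particular, **the noiseless flow costs a bounded number of gradients exactly when $\rho T$ is bounded. Noise lowers the price once $\sigma\sqrt{\rho+1/T}$ exceeds $\delta$.**

*Sketch of proof.* One coordinate moves at high speed and acts as a clock. At time $i$ it turns coordinate $i$ from stable to unstable, just after that coordinate has received a hidden tilt $\pm\kappa\delta$. The instability stores the effect of the tilt until time $T$. A query sees at most one tilt, and a force of size $\delta$ is too weak to imitate the others. The proof is in Appendix C.

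## 4 Consequences for optimization and sampling

Both corollaries assume the hypotheses of Theorem 4. In the first, $\mathscr L^*=\inf\mathscr L$ is finite and $h$ is the target error in the loss.

**Corollary 8 (Optimization).** One can output $\hat x$ with $\mathbb E[\mathscr L(\hat x)-\mathscr L^*]\le h$ at the following expected costs.

(a) $C(cd_0/h)^\gamma$, if $\mathscr L$ is convex and has a minimizer within $d_0$ of $x_0$.

(b) $C(1+\rho/\mu)(c/\sqrt{\mu h})^\gamma$, if $\|g\|^2\ge2\mu(\mathscr L(x)-\mathscr L^*)$ for all $x$ and $g\in\partial\mathscr L(x)$, and some upper bound on $\mathscr L(x_0)-\mathscr L^*$ is known.

Part (a) is the HTMC bound of Paing and Jacot for the last iterate and without smoothness, a hypothesis they suspected to be unnecessary. Part (b) contains their strongly convex bound, without its logarithm. It also shows that a non-convex Polyak–Łojasiewicz loss can be minimized for the price of one gradient when $\rho\lesssim\mu$.

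For the second corollary, let $\sigma>0$ and $\pi\propto e^{-2\mathscr L/\sigma^2}$, and write $\chi$ for the square root of the $\chi^2$-divergence from $\pi$. We say that $\pi$ has *spectral gap* $\mu$ if running the flow for a time $t$ multiplies $\chi$ by at most $e^{-\mu t}$. This is the Poincaré inequality.

**Corollary 9 (Gibbs measures).** Suppose that $\pi$ has spectral gap $\mu$, and that we can sample an initial law with $\chi\le\chi_0$, where $\chi_0\ge1$. For $0<\zeta\le1$, one can sample within $\zeta$ of $\pi$ in total variation at expected cost
$$
C\sqrt{1+\frac\rho\mu}\,\Big(\frac c{\sigma\sqrt\mu}\Big)^\gamma\Big[\zeta^{1-\gamma}+\zeta^{\frac{1-\gamma}2}\log^{\frac{\gamma+1}2}\frac{16\chi_0}\zeta\Big].
$$

The dimension enters only through $\chi_0$, in the term of lower order.

## 5 Conclusion

The advantage of multilevel gradients survives without convexity, up to a factor determined by the accumulated negative curvature and the temperature. This factor is $\min\{N,\varepsilon\sqrt N\}$, and no algorithm improves on it.

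The result has limits. It concerns $\gamma>2$, uniform accuracy and additive isotropic noise, so it does not cover average-case scaling laws or minibatch noise. The lower bound concerns following the flow. It does not show that the dependence on $\rho/\mu$ in Corollaries 8 and 9 is optimal, since a minimizer or an equilibrium sample might be found by other means.

## A Related work

**Multilevel gradients.** The randomized telescope comes from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Hu et al. (2024) use it for stochastic optimization, including the search for stationary points. The exponent $a$ in (3) and the idea of a Poisson limit are those of Jacot (2026) and Paing and Jacot (2026).

Jacot's theorem assumes that every level is $L$-Lipschitz. It reaches root mean square distance $r$ from the discretized trajectory at a cost of order $(L^3T^3+LT)(ce^{LT}/Lr)^\gamma$. Our criterion is different, and our bound needs only the one-sided condition (1) on the true gradient. Accelerating the clocks near the end of a window is what makes the energy of the spring finite.

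**Coupling by change of measure.** Forcing two diffusions to meet and paying through Girsanov's theorem is the method of Arnaudon, Thalmaier and Wang (2006). Altschuler and Chewi (2024) use related ideas to bound discretization errors. Fang and Giles (2018) attach a spring between consecutive levels of a multilevel estimator, and thereby replace an exponential variance by one that is linear in $T$. Their levels are time steps of an exactly known Lipschitz drift, and their output is an expectation. Here the spring closes the gap exactly, and its weight is used to produce a sample.

**Rejection sampling.** Computing only as much of a density ratio as is needed goes back to the series method (Devroye, 1986). Rejection with path weights underlies the exact simulation of diffusions (Beskos and Roberts, 2005; Chen et al., 2026b), and Blanchet and Zhang (2017) combine it with multilevel randomization. Chen et al. (2026a) use clipped unbiased estimators to sample from stochastic gradients, with bounds that depend on the Hölder constant of the gradient. These works do not put a price on the accuracy of the drift.

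## B Proofs

We write $\nu\phi=\int\phi\,d\nu$ and $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. For probability measures, $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$.

### B.1 Proof of Lemma 3

We use two facts due to Föllmer, in the form of Lehec (2013, Proposition 1 and Theorem 2). Let $\mathbb W$ be Wiener measure.

1. If $u$ is progressively measurable, the law of $W+\int u$ has relative entropy at most $\frac12\mathbb E\int\|u\|^2$ with respect to $\mathbb W$.
2. If $\mathbb W'\ll\mathbb W$, then under $\mathbb W'$ the coordinate process equals $W+\int u$ for a Brownian motion $W$ and an adapted $u$ with $\frac12\mathbb E\int\|u\|^2=\mathrm{KL}(\mathbb W'\|\mathbb W)$.

The endpoint of (2) is $\mathcal X(W+\int b/\sigma)$ for a fixed measurable map $\mathcal X$. The first fact and data processing give the "only if" direction. For the converse, apply the second fact to $\mathbb W'=\big(\frac{d\nu}{dP_T}\circ\mathcal X\big)\mathbb W$ and take $b=\sigma u$. ∎

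### B.2 Proof of Proposition 5

Write $u=1-t$ and $S=\sum_{m\ge0}2^{(1-\gamma/2)m}$, which is finite because $\gamma>2$.

**The kicks.** We have $\|A_j-A_{j-1}\|_\infty\le3\eta_j=3\eta_k2^{k-j}$. Compensating the clocks in (3) gives
$$
dY=-A_k(Y)\,dt+\sigma\,dW+dM ,
$$
where $M$ is a martingale. Its jumps have size at most $3\eta_k\sqrt u$, and its variance rate is at most
$$
\sum_j\frac{9\eta_j^2}{\lambda_j(t)}\le9S\eta_k^2\sqrt u .
$$
Clock $j$ rings $2\cdot2^{a(k-j)}$ times on average, and each ring costs at most $2\cdot2^{-\gamma(k-j)}(c/\eta_k)^\gamma$. The expected cost is therefore at most $4S(c/\eta_k)^\gamma$.

**The equation of the spring.** For $\ell=\infty$, the process $Y'$ solves (2) with an additional drift that is affine in $Y'$, so it is well defined on $[0,1)$. In this case $A_\ell(Y'_t)$ stands for the subgradient $g_t$, and $M'=0$.

The Brownian motion cancels in $Y-Y'=u\theta$. Since $d(u\theta)=u\,d\theta-\theta\,dt$, the spring cancels too, and
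$$
u\,d\theta=\big(A_\ell(Y')-A_k(Y)\big)dt+dM-dM' .
$$
By (1), with $\rho\le1$,
$$
\langle\theta,A_\ell(Y')-A_k(Y)\rangle\le u\|\theta\|^2+2\eta_k\|\theta\| .\tag{5}
$$

Between rings, the same computation with the coarsest level gives $\frac d{dt}\|\theta\|\le\|\theta\|+2\eta_{k_0}/u$. A ring at time $t_r$ moves $\theta$ by at most $3\eta_k/\sqrt{1-t_r}$. Hence
$$
\|\theta_t\|\le e\sum_{t_r\le t}\frac{3\eta_k}{\sqrt{1-t_r}}+2e\,\eta_{k_0}\log\frac1{1-t}.\tag{6}
$$
This has three consequences:

- $u\theta\to0$ as $t\to1$, so $Y_1=Y'_1$.
- $V$ is bounded by a finite function of the clocks alone.
- $\theta$ has all moments on every interval $[0,t]$ with $t<1$.

**The fourth moment.** Let $m(t)=\mathbb E\|\theta_t\|^4/\eta_k^4$. The jumps of $\theta$ have size at most $3\eta_ku^{-1/2}$ and variance rate at most $18S\eta_k^2u^{-3/2}$. For vectors $y,z$,
$$
\|y+z\|^4\le\|y\|^4+4\|y\|^2\langle y,z\rangle+8\|y\|^2\|z\|^2+3\|z\|^4 .
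$$
Dynkin's formula, (5) and Hölder's inequality give, in integrated form,
$$
m'\le4m+8m^{3/4}u^{-1}+Cm^{1/2}u^{-3/2}+Cu^{-5/2}\le\Big(4+\frac1u\Big)m+Cu^{-5/2}.
$$
The second step is Young's inequality. Since $m(0)=0$, Grönwall's lemma with the integrating factor $ue^{-4t}$ gives
$$
u\,m(t)\le C\int_0^t(1-s)^{-3/2}ds,\qquad\text{so}\qquad m(t)\le Cu^{-3/2}.
$$
By Minkowski's inequality,
$$
(\mathbb EV^2)^{1/2}\le\eta_k^2\int_0^1m(t)^{1/2}dt\le C\eta_k^2\int_0^1u^{-3/4}dt\le C\eta_k^2 .
$$
This proves (a).

**The change of measure.** Let $\sigma=1$, and let $\mathbb P$ be the underlying probability. Conditionally on the clocks, $V$ is bounded, so Novikov's condition holds and $\mathbb E[Z\mid\text{clocks}]=1$. Under $\mathbb Q=Z\,\mathbb P$ the clocks keep their law, and $W'=W+\int\theta\,dt$ is a Brownian motion independent of them. The process $Y'$ solves the level-$\ell$ equation driven by $W'$. So $Y_1=Y'_1$ has law $Q_\ell$ under $\mathbb Q$, which is the first claim of (b).

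The density process of $\mathbb Q$ is continuous, so the clocks also keep their compensators in the natural filtration. The fourth-moment computation used nothing else about the measure. Therefore $\mathbb E_{\mathbb Q}V^2\le C\eta_k^4$ as well. Now
$$
\log Z=-\int\langle\theta,dW\rangle-\frac V2=-\int\langle\theta,dW'\rangle+\frac V2 .
$$
We have $\psi(y+z)\le16(\psi(y)+\psi(z))$ and $\psi(y)\le\min\{y^4,y^2\}$. Apply the Burkholder–Davis–Gundy inequality to the first expression under $\mathbb P$, and to the second under $\mathbb Q$. Under each measure, the mean of $\psi(\log Z)$ is at most $C$ times the mean of $V^2$. Adding the two bounds gives (4). ∎

### B.3 Proof of Proposition 6

**Comparing $Q_k$ with $P$.** Consider the pair $(k,\infty)$. The measures $\mathbb P$ and $\mathbb Q$ are equivalent, and $r_k=dQ_k/dP$ satisfies $r_k(Y_1)=\mathbb E_{\mathbb Q}[1/Z\mid Y_1]$. Data processing gives
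$$
H^2(Q_k,P)\le\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\mathbb EV\le C\eta_k^2 .\tag{7}
$$
The function $F(r)=r(\log r-1)_+$ is convex and nondecreasing. By Jensen's inequality and (4),
$$
P[F(r_k)]\le\mathbb E_{\mathbb Q}F(1/Z)=\mathbb E(-\log Z-1)_+\le C\eta_k^4 .\tag{8}
$$
Since $r\le e^2+F(r)$ for all $r\ge0$, it follows that
$$
Q_k\phi^2\le e^2P\phi^2+C\eta_k^4\qquad\text{whenever }|\phi|\le1 .\tag{9}
$$

We also record two consequences of the choice of $J$ and $p_k$. Maximality of $J$ gives $\eta\,2^{a(K-J)}<2^a/4$. Since $a>2$,
$$
\eta_J^2\le C\eta,\qquad\sum_{k=J+1}^K\frac{\eta_k^2}{p_k}\le S\eta .\tag{10}
$$

**The clipping error.** Let $\nu\phi=\mathbb E[\bar w\,\phi(Y_1)]$, where the expectation is over one trial. Then $\hat Q=\nu/z$ with $z=\nu(\mathbb R^d)$. By Proposition 5(b), the unclipped weights telescope:
$$
\mathbb E[w\,\phi(Y_1)]=p_JQ_J\phi+\sum_{k=J+1}^K(s_kQ_k-s_{k-1}Q_{k-1})\phi=Q_K\phi .
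$$
At a level $k>J$, put $R=|Z-1|/(Z+1)=|\tanh(\frac12\log Z)|$, so that $R^4\le\psi(\log Z)$. If $|Z-1|>p_k$, then $R>p_k/3$. Hence
$$
p_k|\bar w-w|=(s_k|Z-1|-p_k)_+\le\frac3{p_k}(1+Z)R^2 .
$$
For $|\phi|\le1$, Cauchy–Schwarz, (4), (9) and (10) give
$$
|(\nu-Q_K)\phi|\le\sum_{k=J+1}^K\frac{C\eta_k^2}{p_k}\big((Q_{k-1}+Q_k)\phi^2\big)^{1/2}\le C\eta\,(P\phi^2)^{1/2}+C\eta^2 .
$$
Also $|(Q_K-P)\phi|\le H(Q_K,P)\big(2(Q_K+P)\phi^2\big)^{1/2}$, which obeys the same bound by (7) and (9). Therefore
$$
|(\nu-P)\phi|\le C\eta\,(P\phi^2)^{1/2}+C\eta^2\qquad\text{whenever }|\phi|\le1.\tag{11}
$$
Taking $\phi=1$ shows that $z\ge1/2$ once $\eta_*$ is small enough.

**The relative entropy.** Since $\bar w\le2$, the density $r=d\nu/dP$ exists and satisfies $r\le2\bar r$, where $\bar r$ is a convex combination of $r_J,\dots,r_{K-1}$.

Take $\phi=(r-1)/(r+1)$ in (11), and put $\Gamma^2=P[(r-1)^2/(r+1)]$. Then $(\nu-P)\phi=\Gamma^2$ and $P\phi^2\le\Gamma^2$. So $\Gamma^2\le C\eta\Gamma+C\eta^2$, which gives $\Gamma\le C\eta$.

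Let $\Phi(r)=r\log r-r+1\ge0$. For $r\le e^4$ we have $\Phi(r)\le(r-1)^2\le(e^4+1)(r-1)^2/(r+1)$. For $r>e^4$ we have $\Phi(r)\le4F(r/2)$. Using the monotonicity and convexity of $F$, then (8) and (10),
$$
P[\Phi(r)]\le C\Gamma^2+4P[F(\bar r)]\le C\eta^2+C\eta_J^4\le C\eta^2 .
$$
Finally, $P[\Phi(r)]=z\,\mathrm{KL}(\hat Q\|P)+\Phi(z)$. Hence $\mathrm{KL}(\hat Q\|P)\le C\eta^2$.

**The cost.** By Proposition 5, the expected cost of one trial is at most
$$
C\Big(\frac c\eta\Big)^\gamma\Big(2^{-\gamma(K-J)}+\sum_{k=J+1}^Kp_k2^{-\gamma(K-k)}\Big)\le C\Big(\frac c\eta\Big)^\gamma(4+S)\,\eta .
$$
Here we used $\gamma>a$ and $2^{-a(K-J)}\le4\eta$. The trials are independent, and each accepts with probability $z/2\ge1/4$. Wald's identity concludes the proof. ∎

### B.4 Proof of Theorem 4

We work in the units of Section 3.2, where $T=n$ and $N/2\le n\le N$. Choose $K$ with $\delta/(2C_1)<\eta_K\le\delta/C_1$, where $C_1$ is a large constant depending only on $\gamma$. Each window starts from the output of the previous one.

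Suppose first that $\sigma=0$ or $\eta_K>\eta_*$. Run the level-$K$ process in every window, at total cost at most $Cn(c/\delta)^\gamma$. For the analysis only, form the pair $(K,\infty)$ in every window. By Proposition 5(a), the processes $Y'$ join up into a solution of (2) with $b=\theta$ that ends at the output. Its energy is at most $Cn\eta_K^2\le\delta^2T$. If $\sigma=1$ in this case, then $\delta\ge C_1\eta_*$, so $n\le Cn\delta=C\varepsilon\sqrt n$. The cost bound therefore holds.

Suppose now that $\sigma=1$ and $\eta_K\le\eta_*$. Use lazy correction in every window. Proposition 6 holds for every starting point, so the chain rule bounds the relative entropy of the output with respect to $P_T$ by $Cn\eta_K^2\le\varepsilon^2/2$. By Lemma 3 the output is $\delta$-faithful. The cost is at most $Cn\eta_K(c/\delta)^\gamma$, and $n\eta_K\le\min\{n,\varepsilon\sqrt n\}$. ∎

### B.5 Proof of Corollary 8

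Take $\sigma=0$ and write $G_t=\mathscr L(X_t)-\mathscr L^*$. Along (2), the chain rule for convex functions (Brezis, 1973, Lemma 3.3), applied to $\mathscr L+\frac\rho2\|\cdot\|^2$, gives for almost every $t$
$$
\dot G_t=\langle g_t,b_t-g_t\rangle\le\tfrac12\|b_t\|^2-\tfrac12\|g_t\|^2 .
$$

(a) Let $x^*$ be the minimizer. Convexity gives $\|X_t-x^*\|\le d_0+\int_0^t\|b\|$ and
$$
\frac d{dt}\Big(tG_t+\tfrac12\|X_t-x^*\|^2\Big)\le\frac T2\|b_t\|^2+\|b_t\|\,\|X_t-x^*\| .
$$
Integrating,
$$
TG_T\le\frac12\Big(d_0+\int_0^T\|b\|\Big)^2+\frac T2\int_0^T\|b\|^2\le d_0^2+\frac{3T}2\int_0^T\|b\|^2 .
$$
So $\mathbb EG_T\le d_0^2/T+\frac32\delta^2T$. Apply Theorem 4 with $\rho=0$, $T=3d_0^2/h$ and $\delta=h/(3d_0)$.

(b) Here $\dot G_t\le-\mu G_t+\frac12\|b_t\|^2$. If $\mathbb EG_0\le h'$, then a run with $T=2/\mu$ and $\delta^2=\mu h'/4$ gives $\mathbb EG_T\le(e^{-2}+\frac14)h'\le h'/2$. It costs at most $C(1+\rho/\mu)(c/\sqrt{\mu h'})^\gamma$. Repeat until the bound is at most $h$. The costs form a geometric series dominated by its last term. ∎

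### B.6 Proof of Corollary 9

Let $B=\sqrt{1+\rho/\mu}\,(c/\sigma\sqrt\mu)^\gamma$ and $\ell\ge1$. By Theorem 4 and Lemma 3, we can sample the transition kernel over a time $\ell/\mu$ within Hellinger distance $h$, from any starting point, at cost at most $CB\,\ell^{(\gamma+1)/2}h^{1-\gamma}$.

Put $h_i=2^{-i}\sqrt\zeta/8$. A first run with $\ell=\log(16\chi_0/\zeta)$ and error $h_0/2$ produces a law within Hellinger distance $h_0$ of $\pi$, because $H\le\chi$. Its cost is the second term of the bound. Then run blocks $i=0,1,\dots$ with $\ell=3$ and error $h_i/4$, stopping at the first $i$ with $h_i\le\zeta/2$. Their total cost is the first term.

To analyze block $i$, suppose that $\nu=r\pi$ satisfies $H(\nu,\pi)\le h_i$. Let $\nu'$ have density $\min\{r,4\}+m$, where $m=\pi[(r-4)_+]$. We have
$$
(r-4)_+\le4(\sqrt r-1)^2,\qquad|\min\{r,4\}-1|\le3|\sqrt r-1| .
$$
Hence $\mathrm{TV}(\nu,\nu')\le4h_i^2$ and $\chi(\nu')\le3h_i$. Started from $\nu'$, the block ends within Hellinger distance $3e^{-3}h_i+h_i/4\le h_{i+1}$ of $\pi$.

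Markov kernels do not increase total variation, so the errors from replacing $\nu$ by $\nu'$ add up. The final error is at most $\zeta/2+4\sum_ih_i^2\le\zeta$. ∎

## C The cost is optimal

This appendix proves Theorem 7. All constants in it are absolute.

### C.1 The instances

Rescale as in Section 3.2. If $\rho T\ge1$, make $\rho=1$ and put $n=\lfloor T\rfloor$. Otherwise make $T=n=1$. In both cases $n\le T\le2n$ and $n\le N\le3n$. Put $\Delta=\kappa\delta$, with $\kappa\ge1$ chosen below, and rescale space so that $\Delta+\sigma=1$.

Call a query *fine* if its accuracy is below $2\Delta$. We will prove that the expected number of fine queries is at least $n\delta$. This suffices, because
$$
n\delta=\frac{n\delta}{\kappa\delta+\sigma}\ge\frac n{2\kappa}\min\Big\{1,\frac\varepsilon{\sqrt T}\Big\}\ge c_*\min\{N,\varepsilon\sqrt N\}.
$$

Suppose first that $\rho T\ge1$. For $i=1,\dots,n$ put
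$$
\omega_i(t)=\frac1{\sqrt{1+(t-i)^2}},\qquad\alpha_i(t)=-\frac{\omega_i'(t)}{\omega_i(t)}=\frac{t-i}{1+(t-i)^2}.
$$
Then $|\alpha_i|\le1/2$, $\int_{\mathbb R}\omega_i^2=\pi$, and $\omega_i\ge1/(2T)$ on $[0,T]$.

Let $\varphi_i$ be translates of one smooth function with values in $[0,1]$, such that $\varphi_i$ is supported in $(i-1,i)$ and has integral at least $1/2$. Then $I:=\int\omega_i\varphi_i\in[1/3,1]$.

Fix a smooth function $h_1$ that equals $y^2/2$ on $[-1,1]$, is constant near $\pm\infty$, and satisfies $|h_1''|\le1$. Put $h(y)=R^2h_1(y/R)$. For $s\in\{\pm1\}^n$ and $(z,x)\in\mathbb R\times\mathbb R^n$, define
$$
\mathscr L_s(z,x)=-vz-\sum_{i=1}^n\Big[\alpha_i(z/v)\,h(x_i)+\Delta s_i\,\varphi_i(z/v)\,h'(x_i)\Big].
$$
Let $\mathscr L_0$ be the same expression with $s=0$. The flow starts at the origin. The constants $R$, and then $v$, will be chosen large.

The $x$-block of the Hessian is diagonal, with entries at least $-\frac12-C/R$. The rest of the Hessian has norm at most $C(\sqrt nR/v+nR^2/v^2)$. So $\mathscr L_s$ is $1$-weakly convex for large $R$ and $v$. The $\varphi_i$ have disjoint supports, so
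$$
\|\nabla\mathscr L_s-\nabla\mathscr L_0\|_\infty\le\Delta(1+CR/v)\le2\Delta .
$$
Let the fine levels return $\nabla\mathscr L_s$, and let all other levels return the known Lipschitz map $\nabla\mathscr L_0$. Assumption 1 holds. **A fine query depends on at most one sign $s_i$, whose index is determined by the query point. The other queries depend on none.**

### C.2 The endpoint records the tilts

Fix $s$, and consider (2) with a force $b=(b^0,\dots,b^n)$ such that $\mathbb E\int_0^T\|b\|^2\le\delta^2T$. Define
$$
\xi_i(t)=\int_0^t\omega_i\,\big(\Delta s_i\varphi_i\,dt'+b^i\,dt'+\sigma\,dW^i\big).
$$

**Lemma 10.** One can choose $R$ and $v$, independently of $s$ and $b$ and polynomial in $T$ and $1/\delta$, such that with probability at least $1-\delta$,
$$
|\omega_i(T)x_i(T)-\xi_i(T)|\le\delta\qquad\text{for all }i .
$$

*Proof.* Let
$$
B=\sup_{t\le T}\Big|\sigma W^0_t+\int_0^tb^0\Big|+\max_i\sup_{t\le T}|\xi_i(t)| .
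$$
Doob's inequality and Cauchy–Schwarz give $\mathbb EB\le CT$. So $B\le B_0:=CT/\delta$ with probability at least $1-\delta$. We work on this event.

The drift of $z$ differs from $v+b^0$ by at most $CnR^2/v$. Hence, on $[0,T]$,
$$
|z_t/v-t|\le\vartheta:=\frac{B_0}v+\frac{CnTR^2}{v^2}.
$$
As long as $|x_i|\le R$, we have $h'(x_i)=x_i$ and $h''(x_i)=1$, so
$$
\frac d{dt}(\omega_ix_i-\xi_i)=\omega_i\Big[\big(\alpha_i(z/v)-\alpha_i(t)\big)x_i+\Delta s_i\big(\varphi_i(z/v)-\varphi_i(t)\big)\Big].
$$
The right side is at most $CR\vartheta$ in absolute value. Take $R\ge4T(B_0+1)$, and then $v$ so large that $CRT\vartheta\le\delta$. Up to the first time at which $|x_i|=R$, we have $|\omega_ix_i-\xi_i|\le\delta$, and therefore $|x_i|\le2T(B_0+1)<R$. So that time never comes. ∎

If $\rho T<1$, use instead $\mathscr L_s(x)=-s_1\Delta x$ on $\mathbb R$, with $\mathscr L_0=0$ and the same hierarchy. With $\omega_1=\varphi_1=1$ on $[0,1]$ and $I=1$, we have $x(T)=\xi_1(T)$ exactly. The rest of the proof covers both cases.

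### C.3 Counting the fine queries

Let $s$ be uniformly distributed. Suppose that a fine query reveals outright the sign on which it depends, which can only help the algorithm. Let $q$ be the number of revealed signs. Given the algorithm's randomness and all its answers, the unrevealed signs remain independent and uniform.

Put $\Theta_i=\tanh(\omega_i(T)x_i)$, viewed as a function of the endpoint. For a centered Gaussian $G$ of variance at most $\pi$, there is $c_0>0$ with
$$
\mathbb E\tanh'(m+G)\ge c_0\quad\text{and hence}\quad\mathbb E\tanh(m+G)\ge c_0m\qquad(0\le m\le1).\tag{12}
$$

**Faithful algorithms.** For fixed $s$, the output has the law of the endpoint of (2) for some admissible force. We have
$$
s_i\xi_i(T)=I\Delta+G_i+s_i\int_0^T\omega_ib^i\,dt ,
$$
where $G_i$ is a centered Gaussian of variance at most $\pi$. The function $\tanh$ is odd, $1$-Lipschitz and bounded by one. Lemma 10 and (12) therefore give
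$$
\mathbb E[s_i\Theta_i]\ge\frac{c_0\Delta}3-3\delta-\Big(\pi\,\mathbb E\int_0^T(b^i)^2dt\Big)^{1/2}.
$$
By Cauchy–Schwarz, the last terms sum over $i$ to at most $\sqrt{\pi n\delta^2T}\le3n\delta$. So $\sum_i\mathbb E[s_i\Theta_i]\ge n\delta$ as soon as $\kappa\ge21/c_0$.

Now average over $s$. Unrevealed signs contribute zero to the sum, and each revealed sign contributes at most one. Hence $\mathbb Eq\ge n\delta$.

**Total variation.** Let $\varepsilon\le\varepsilon_0:=1/(2\kappa)$. From $\delta=\varepsilon\sigma/\sqrt T$ we get $\Delta\sqrt n\le1/2$. Hence $\sigma\ge1/2$ and $\varepsilon\le3\delta\sqrt n$. Consider the statistic
$$
\Psi=\sin\Big(n^{-1/2}\sum_is_i\Theta_i\Big).
$$

Under the true flow $b=0$, so the variables $U_i=n^{-1/2}\tanh(I\Delta+G_i)$ are independent. The complex number $\mathbb E\,e^{\mathrm iU_i}$ has real part at least $\cos(n^{-1/2})\ge1/2$. Its imaginary part vanishes when $I\Delta$ is replaced by $0$. Differentiating in that parameter and using (12) places the imaginary part in $[c_0\Delta/(6\sqrt n),\ \Delta/\sqrt n]$.

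The product of these $n$ numbers thus has modulus at least $\cos^n(n^{-1/2})\ge1/2$, and argument in $[c_0\Delta\sqrt n/12,\ 1]$. Taking its imaginary part,
$$
\mathbb E\sin\Big(\sum_iU_i\Big)\ge\frac{c_0\Delta\sqrt n}{48}.
$$
By Lemma 10, replacing $\sin(\sum_iU_i)$ by $\Psi$ loses at most $\delta\sqrt n+2\delta\le3\delta\sqrt n$. Passing from the true endpoint to the algorithm's output loses at most $2\varepsilon\le6\delta\sqrt n$. With $\kappa=480/c_0$, the output therefore satisfies $\mathbb E\Psi\ge\delta\sqrt n$ for every $s$.

On the other hand, given the algorithm's view, the unrevealed part of the sum in $\Psi$ is symmetric, and the revealed part is at most $q/\sqrt n$ in absolute value. Since the sine is odd and $1$-Lipschitz, $\mathbb E\Psi\le\mathbb Eq/\sqrt n$. So again $\mathbb Eq\ge n\delta$.

In both cases, some $s$ requires at least $n\delta$ fine queries in expectation, and each costs at least $(c/2\kappa\delta)^\gamma$. ∎

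**Remark 11.** These losses have bounded gradients, of size $O(v)$ when $\rho T\ge1$. Theorem 7 therefore remains true if one insists on $A_{k_0}=0$, by taking $k_0$ coarse enough. It also remains true under the further normalization $\|f\|_\infty\le c$, once $c/\delta$ exceeds a fixed polynomial in $\rho T$ and $\sigma\sqrt\rho/\delta$.
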